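# FEEDBACK NOISE SCHEDULES AND THE SHARP MODEL ERROR OF GAUSSIAN DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how small a noise schedule can make the error of the best Gaussian reverse kernels in a diffusion model. For data in $\mathbb R^d$ with a finite second moment, $n$ steps, and log-SNR range $\Lambda$, recent work bounds the accumulated KL error by $O(d^3\Lambda^3/n^2)$ using the linear log-SNR schedule. We give an explicit schedule that reads the posterior covariance along the trajectory, never takes more than $n$ steps, and has error $O(d^{3/2}\Lambda^3/n^2)$ for $n\gtrsim d\Lambda$. The kernels, the endpoints, and the assumption on the data are unchanged. We prove that this rate is optimal. Schedules fixed in advance cannot beat $d^2\Lambda^3/n^2$, even when tuned to the data. At fixed $\Lambda$, a small constant error takes $\Theta(d/\log d)$ steps with feedback and $\Theta(d)$ steps without it.

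## 1 INTRODUCTION

A denoising diffusion probabilistic model (DDPM; Ho et al., 2020) replaces each reverse conditional of a noising process by a Gaussian. This causes an error that training cannot remove and whose size depends on the noise schedule. Anonymous (2026) bound this *model error* for all data with a finite second moment and find the schedule that minimizes their bound.

This paper optimizes the error itself, in the worst case over the data and up to absolute constants. In high dimension, reaching the optimum requires choosing the noise levels while the sample is being generated.

**Problem Setup.** Let $X\sim P$ on $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$, let $B$ be an independent Brownian motion, and set
$$Y(\gamma):=\gamma X+B(\gamma),\qquad Y_\lambda:=Y(e^\lambda).$$
Thus $\lambda$ is the log-SNR. With $\gamma_t=\bar\alpha_t/(1-\bar\alpha_t)$, the variables $Y(\gamma_t)/\sqrt{\gamma_t(1+\gamma_t)}$ have the joint law of the DDPM forward chain. Fix endpoints $\lambda_-<\lambda_+$ and assume $\Lambda:=\lambda_+-\lambda_-\ge1$.

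An $n$-step *feedback schedule* is a sequence $\lambda_-=\sigma_0\le\dots\le\sigma_n=\lambda_+$ in which $\sigma_{i+1}$ is a Borel function of $Y_{\sigma_0},\dots,Y_{\sigma_i}$. It is *fixed* if these functions are constant. Both kinds may depend on $P$. Let $q_i$ be the law of $Y_{\sigma_{i+1}}$ given the past, and let $g_i^\star$ be the Gaussian with the same mean and covariance, which is its KL-best Gaussian approximation. The *bulk error* is
$$\mathcal E(P,\sigma):=\sum_{i=0}^{n-1}\mathbb E\,D_{\rm KL}(q_i\,\|\,g_i^\star).$$
Steps of length zero cost nothing. For a fixed schedule, $\mathcal E$ is the sum $\sum_{t=2}^T\mathcal K_t$ of Anonymous (2026), with $n=T-1$. Their Theorems 3 and 4 give
$$\mathcal E=O(d^3\Lambda^3/n^2),\qquad n\ge\Lambda,\tag{1}$$
for the *geometric-odds* schedule $\sigma_i=\lambda_-+i\Lambda/n$. We ask:

*What is the smallest bulk error that can be guaranteed for all data, and which schedule attains it?*

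**Our Contributions.**

- **A schedule with error $O(d^{3/2}\Lambda^3/n^2)$.** A closed-form rule subdivides the geometric-odds grid, using only the covariance that the Gaussian kernel already requires (Theorem 1). The rate holds for $n\ge\max(d,8)\Lambda$, which covers every case in which the explicit bound behind (1) is below one.
- **Matching lower bounds.** No feedback schedule improves this rate, and every fixed schedule loses a factor $\sqrt d$ in the worst case (Theorem 2).
- **A sublinear threshold.** At fixed $\Lambda$, order $d/\log d$ steps are necessary and sufficient for a small constant error (Theorem 3 and Corollary 2).

For large $d$ and $n\ge d\Lambda$, the comparison is as follows.

| Schedules | Worst-case bulk error |
|---|---|
| Geometric-odds, Anonymous (2026) | $O(d^3\Lambda^3/n^2)$ |
| Best fixed schedule for each $P$ | $\Theta(d^2\Lambda^3/n^2)$ |
| Best feedback schedule for each $P$ | $\Theta(d^{3/2}\Lambda^3/n^2)$ |

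**Paper Structure.** Section 2 relates $\mathcal E$ to the generated law. Section 3 gives an exact formula for $\mathcal E$, Section 4 constructs the schedule, and Section 5 shows that it is optimal. The longer proofs are in Appendix A.

### 1.1 Related Work

Covariance-matched kernels are known to give KL error of order $n^{-2}$ on fixed grids (Liang et al., 2025; Reeves & Pfister, 2025; Akhtar et al., 2026). To our knowledge, (1) is the best previous bound on $\mathcal E$ that is uniform over laws with a finite second moment. Proposition 1 below is a conditional version of the derivative identity of Anonymous (2026).

The closest work in method is Chen et al. (2026b), together with the concurrent work of Wang & Zhang (2026). The idea of shortening steps according to the Frobenius norm of the posterior covariance appears there, in rejection-corrected samplers that use $\widetilde O(\sqrt d)$ score queries. Those samplers, and those of Chen et al. (2026a) and Jain & Yin (2026), use different transitions and give no bound on $\mathcal E$. We do not improve their query complexities. Our results identify the optimal error of the Gaussian reverse chain. Pathwise step-size control is classical for SDEs (Hofmann et al., 2000), and per-sample diffusion schedules have been studied empirically (San-Roman et al., 2021; Yuan et al., 2026).

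Our tools come from stochastic localization (Eldan, 2013; Lee & Vempala, 2017), whose covariance identity Benton et al. (2024) applied to diffusion models. Xun & Price (2026) use random codes of unknown rate as hard instances. Wang & Zhang (2026) use mixtures of code sizes and likelihood-ratio cutoffs. They and Gao & Jiao (2026) show that codes produce brief covariance spikes of size $d$. Our lower bounds build on these ideas, but must hold against a scheduler that knows $P$ exactly.

## 2 PATHWISE KL DECOMPOSITION

Let $(\mathcal F_\lambda)$ be the filtration of $Y$. The posterior of $X$ is
$$\mu_\lambda(dx)\propto\exp\big(\langle Y_\lambda,x\rangle-e^\lambda\|x\|^2/2\big)P(dx),$$
with mean $m_\lambda$ and covariance $\Sigma_\lambda$. Each $\sigma_i$ is a stopping time, and $\sigma_{i+1}$ is $\mathcal F_{\sigma_i}$-measurable. Given $\mathcal F_{\sigma_i}$, the signal has law $\mu_{\sigma_i}$ and the later increments of $B$ form an independent Brownian motion. With $\delta=e^{\sigma_{i+1}}-e^{\sigma_i}$, it follows that
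$$g_i^\star=\mathcal N\big(Y_{\sigma_i}+\delta m_{\sigma_i},\ \delta I+\delta^2\Sigma_{\sigma_i}\big).$$
This is the kernel that a fixed schedule would use between the same two levels.

The Gaussian reverse chain starts from standard noise in DDPM coordinates and applies the scheduling rule and these kernels to its own states. One more Gaussian step, from level $\lambda_+$ to the data, gives an output law $\widetilde P$. The chain rule and data processing yield
$$D_{\rm KL}(P\|\widetilde P)\le D_{\rm KL}(P_T\|\mathcal N(0,I))+\mathcal K_1+\mathcal E(P,\sigma).\tag{2}$$
Here $P_T$ is the DDPM marginal at $\lambda_-$, and $\mathcal K_1$ is the averaged KL error of that last step. These two terms depend only on $P$ and the endpoints. Our upper bounds therefore replace the bulk term in the global bound of Anonymous (2026, Corollary 1).

## 3 THE BULK ERROR: EXACT IDENTITY AND MOMENT BOUNDS

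Throughout, $c,C>0$ are absolute constants that may change from line to line. Unmarked norms are Euclidean or Frobenius, and unmarked integrals are over $[\lambda_-,\lambda_+]$.

### 3.1 The posterior process

Define
$$\xi_\lambda:=e^{\lambda/2}(X-m_\lambda),\qquad M_\lambda:=\mu_\lambda(\xi_\lambda^{\otimes2})=e^\lambda\Sigma_\lambda,\qquad\kappa_\lambda:=\mu_\lambda(\xi_\lambda^{\otimes3}),$$
and write $\kappa^1,\dots,\kappa^d$ for the matrix slices of $\kappa$. We use the standard localization equations (Eldan, 2013; El Alaoui & Montanari, 2022), written in log-SNR time. There is an $(\mathcal F_\lambda)$-Brownian motion $W$ such that, for bounded $\varphi$,
$$d\mu_\lambda(\varphi)=\langle\mu_\lambda(\varphi\,\xi_\lambda),dW\rangle,\qquad dM=(M-M^2)\,d\lambda+\sum_q\kappa^q\,dW^q.\tag{3}$$
Itô's formula then gives
$$d\|M\|^2=\big(\|\kappa\|^2+2\|M\|^2-2\operatorname{tr}M^3\big)d\lambda+2\sum_q\langle M,\kappa^q\rangle\,dW^q.\tag{4}$$

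**Lemma 1** (Moment bounds; proof in Appendix A.1)**.** *For every $P$:*

1. *$\mathbb E\exp(\|\xi_\lambda\|^2/16)\le e^d$.*
2. *$\|\kappa_\lambda\|^2\le32d\,\|M_\lambda\|^2+R_\lambda$, where $R_\lambda\ge0$ is adapted and $\mathbb ER_\lambda\le C$.*
3. *The variable $V:=\int\|M_\lambda\|^2d\lambda$ satisfies $\|V\|_{L^3}\le Cd\Lambda$.*
4. *$\int\mathbb E\big[\|\kappa_\lambda\|^2+\operatorname{tr}M_\lambda^3\big]d\lambda\le Cd^2\Lambda$.*

Part 1 gives $\mathbb E\|\xi_\lambda\|^{2p}\le C_pd^p$. Hence $M$ and $\kappa$ have moments of all orders, uniformly in $\lambda$, and the stochastic integrals below are true martingales.

### 3.2 The exact identity

For $r\ge0$, let
$$Q_\lambda(r):=\sum_q\big\|(I+rM_\lambda)^{-1/2}\kappa_\lambda^q(I+rM_\lambda)^{-1/2}\big\|^2.$$
In an eigenbasis of $M_\lambda$ with eigenvalues $\omega_i$, this equals $\sum_{i,j,q}\kappa_{ijq}^2/((1+r\omega_i)(1+r\omega_j))$. So $Q_\lambda(r)$ is nonincreasing in $r$, $r^2Q_\lambda(r)$ is nondecreasing, and
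$$\frac{\|\kappa_\lambda\|^2}{(1+r\|M_\lambda\|)^2}\le Q_\lambda(r)\le\|\kappa_\lambda\|^2.\tag{5}$$

**Proposition 1** (Exact bulk error)**.** *For a feedback schedule, set $r_\lambda:=e^{\sigma_{i+1}-\lambda}-1$ on $[\sigma_i,\sigma_{i+1})$. Then*
$$\mathcal E(P,\sigma)=\frac14\,\mathbb E\int r_\lambda^2\,Q_\lambda(r_\lambda)\,d\lambda.\tag{6}$$

*Proof.* Put $a=\sigma_i$, $b=\sigma_{i+1}$, and $A_\lambda=I+(e^{b-\lambda}-1)M_\lambda$. Condition on $\mathcal F_a$. The KL divergence to a moment-matched Gaussian is a difference of entropies, so
$$D_{\rm KL}(q_i\|g_i^\star)=\tfrac12\log\det A_a-\mathsf I,$$
where $\mathsf I$ is the mutual information of $X$ and $Y_b$ under the conditional law. By the I-MMSE formula (Guo et al., 2005), mutual information is half the integral of the MMSE over SNR. Thus $\mathsf I=\frac12\mathbb E[\int_a^b\operatorname{tr}M_\lambda\,d\lambda\mid\mathcal F_a]$.

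Since $dr_\lambda=-(1+r_\lambda)d\lambda$, equation (3) gives $dA=-MA\,d\lambda+r_\lambda\sum_q\kappa^qdW^q$. The drift of $\log\det A$ is therefore $-\operatorname{tr}M-\frac12r_\lambda^2Q_\lambda(r_\lambda)$. Integrate over $[a,b]$ and use $A_b=I$. The trace term cancels $\mathsf I$, and summing over $i$ proves (6). □

Combining (5), (6), and Lemma 1(4) gives a benchmark for fixed schedules.

**Corollary 1** (Geometric-odds schedule)**.** *For $n\ge\Lambda$ and every $P$, the geometric-odds schedule has $\mathcal E\le Cd^2\Lambda^3/n^2$.*

## 4 SCHEDULE OPTIMIZATION WITH FEEDBACK

In (6), the schedule enters only through $r_\lambda$. We would like $r_\lambda$ to be small when $\kappa_\lambda$ is large, but each step must be chosen before it is taken.

**The schedule.** Let $n\ge8\Lambda$, $K:=\lfloor n/4\rfloor$, and $h:=\Lambda/K$, so that $h\le8\Lambda/n\le1$. Form the cells $I_j=[t_j,t_{j+1}]$, where $t_j=\lambda_-+jh$ and $0\le j<K$. Start with $a_{-1}=1$. On reaching $t_j$, compute
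$$a_j:=a_{j-1}+\frac{\|M_{t_j}\|^2}{Kd},\qquad\rho_j:=\sqrt d\,a_j^{2/3},\qquad n_j:=1+\left\lfloor\frac{\|M_{t_j}\|}{\rho_j}\right\rfloor,\tag{7}$$
and cross $I_j$ in $n_j$ equal log-SNR steps. The threshold $\rho_j$ rises as steps are spent, in the manner of AdaGrad normalization (Duchi et al., 2011).

**Theorem 1** (Error of the feedback schedule)**.** *Rule (7) takes at most $n$ steps on every trajectory. For every $d$ and every $P$ with a finite second moment,*
$$\mathcal E(P,\sigma)\le C\,e^{Cd\Lambda/n}\,\frac{d^{3/2}\Lambda^3}{n^2}.$$

The proof uses two lemmas. The first shows that discounting large covariances lowers the integral of $\|\kappa\|^2$ from order $d^2$ to order $d^{3/2}$.

**Lemma 2** (Discounted third cumulant)**.**
$$\mathbb E\sum_j\int_{I_j}Q_\lambda(1/\rho_j)\,d\lambda\le C(1+hd)\,d^{3/2}\Lambda.$$

*Proof.* For $M\succeq0$ with eigenvalues $\omega_i$, define
$$\Phi_\rho(M):=\rho\operatorname{tr}M-\rho^2\log\det(I+M/\rho)=\sum_i\int_0^{\omega_i}\frac{\rho u}{\rho+u}\,du.$$
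This is nondecreasing in $\rho$ and lies in $[0,\rho\operatorname{tr}M]$. Its gradient $M(I+M/\rho)^{-1}$ has eigenvalues in $[0,\rho]$. By (3), the drift of $\Phi_\rho(M_\lambda)$ is at least $\frac12Q_\lambda(1/\rho)-\rho\|M_\lambda\|^2$.

Apply this on $I_j$ with the $\mathcal F_{t_j}$-measurable value $\rho_j$. Because the $\rho_j$ are nondecreasing, the boundary terms sum to at most $\Phi_{\rho_{K-1}}(M_{\lambda_+})$. Hölder's inequality and Lemma 1 give
$$\mathbb E\sum_j\int_{I_j}Q_\lambda(1/\rho_j)\,d\lambda\le2\,\mathbb E\big[\rho_{K-1}(\operatorname{tr}M_{\lambda_+}+V)\big]\le C(\mathbb Ea_{K-1})^{2/3}d^{3/2}\Lambda.$$

For $\lambda\in I_j$, equation (4) gives $\mathbb E\|M_{t_j}\|^2\le\mathbb E\|M_\lambda\|^2+2\int_{I_j}\mathbb E\operatorname{tr}M^3$. Integrating in $\lambda$ and summing over $j$,
$$\mathbb Ea_{K-1}\le1+\frac1{d\Lambda}\Big(\mathbb EV+2h\int\mathbb E\operatorname{tr}M^3\Big)\le C(1+hd).\qquad\square$$

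The second lemma handles covariance spikes that begin after a step has been chosen. It bounds their cost by the fluctuation needed to start them.

**Lemma 3** (Growth inside a cell)**.** *Let $h\le1$, and let $b>0$ be $\mathcal F_t$-measurable with $\|M_t\|\le b$. Let $\tau$ be the first time after $t$ at which $\|M_\lambda\|=4b$, capped at $t+h$. With $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$,*
$$\mathbb E_t\int_t^{t+h}\|\kappa\|^2\le Ce^{34hd}\,\mathbb E_t\Big[\int_t^\tau\|\kappa\|^2+\int_t^{t+h}R\Big].$$

*Proof.* Put $J:=\mathbb E_t\int_t^\tau\|\kappa\|^2$. By (4),
$$e^{-2(\tau-t)}\|M_\tau\|^2\le b^2+\int_t^\tau\|\kappa\|^2+H_\tau,$$
where $H$ is a martingale with $H_t=0$ and $\mathbb E_tH_\tau^2\le64b^2J$. On $\{\tau<t+h\}$, the left side is at least $16e^{-2}b^2>2b^2$, so one of the last two terms exceeds $b^2/2$. The Markov and Chebyshev inequalities give
$$b^2\,\mathbb P(\tau<t+h\mid\mathcal F_t)\le258J.\tag{8}$$

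Let $f(\lambda):=e^{34d(t+h-\lambda)}-1$. By (4) and Lemma 1(2), the drift of $f\|M\|^2$ plus $\|\kappa\|^2$ is at most
$$(f+1)\big(\|\kappa\|^2-34d\|M\|^2\big)+2f\|M\|^2\le(f+1)R.$$
Integrate from $\tau$ to $t+h$, where $f$ vanishes:
$$\mathbb E_t\int_\tau^{t+h}\|\kappa\|^2\le e^{34hd}\Big(16b^2\,\mathbb P(\tau<t+h\mid\mathcal F_t)+\mathbb E_t\int_t^{t+h}R\Big).$$
Now use (8) and add $J$. □

*Proof of Theorem 1.* Since $\lfloor x\rfloor\le x^2$ for $x\ge0$,
$$\sum_jn_j\le K+K\sum_j\frac{a_j-a_{j-1}}{a_j^{4/3}}\le K+K\int_1^\infty a^{-4/3}da=4K\le n.$$

On $I_j$ we have $r_\lambda\le2h/n_j$, so (5) and (6) give
$$\mathcal E\le h^2\sum_j\mathbb E\Big[n_j^{-2}\int_{I_j}\|\kappa\|^2\Big].$$
Apply Lemma 3 on $I_j$ with $b=n_j\rho_j\ge\|M_{t_j}\|$. Before $\tau$, inequality (5) gives $\|\kappa_\lambda\|^2\le25n_j^2\,Q_\lambda(1/\rho_j)$. Since $n_j\ge1$ is $\mathcal F_{t_j}$-measurable,
$$\mathcal E\le Ce^{34hd}h^2\,\mathbb E\sum_j\int_{I_j}\big(Q_\lambda(1/\rho_j)+R_\lambda\big)d\lambda\le Ce^{35hd}h^2d^{3/2}\Lambda$$
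by Lemma 2. Finally, $h\le8\Lambda/n$. □

**Remark 1** (Intrinsic dimension)**.** *Suppose that $N$ balls of radius $\varrho$ cover the support of $P$. Then $d$ may be replaced, in both (7) and Theorem 1, by $d_\star:=1+\log N+3e^{\lambda_+}\varrho^2$. The proof is in Appendix A.1.*

## 5 OPTIMALITY

**Theorem 2** (Lower bounds)**.** *There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$ and all endpoints, there are finitely supported laws $P,P'$ on $\mathbb R^d$ such that, for every $n$:*

1. *Every $n$-step feedback schedule has $\mathcal E(P,\sigma)\ge c\,d^{3/2}\Lambda\min\{\Lambda/n,\,d^{-1/2}\}^2$.*
2. *Every $n$-step fixed schedule has $\mathcal E(P',\sigma)\ge c\,d^2\Lambda\min\{\Lambda/n,\,d^{-1}\}^2$.*

Both laws are built from one family. For a law on $\mathbb R^k$, write $Z_\lambda:=\min\{Q_\lambda(1/k),k^3\}$.

**Lemma 4** (A hard block; proof in Appendix A.2)**.** *For every $k$ above an absolute constant, there are finitely supported laws $P_\theta$ on $\mathbb R^k$, indexed by a random variable $\theta$, such that $\mathbb E_\theta\mathbb E_{P_\theta}Z_\lambda\ge ck^2$ for every $\lambda\in[\lambda_-,\lambda_+]$.*

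One block of dimension $d$ defeats fixed schedules. To defeat feedback, we use $\sqrt d$ blocks of dimension $\sqrt d$, so that the cost is spread over a constant fraction of the trajectory.

*Proof of Theorem 2.* Since $r_\lambda\ge\sigma_{i+1}-\lambda$, the set $\{\lambda:r_\lambda\le s\}$ has measure at most $ns$. By (6) and monotonicity,
$$\mathcal E\ge\frac{s^2}4\,\mathbb E\int Q_\lambda(s)\,\mathbf 1\{r_\lambda>s\}\,d\lambda.\tag{9}$$

*Part 1.* Let $k=\lfloor\sqrt d\rfloor$ and $P=P_{\theta_1}\otimes\dots\otimes P_{\theta_k}$ with independent $\theta_j$, padded with zero coordinates. The posterior is a product, so $Q_\lambda$ is additive over blocks. For $s\le1/k$ this gives $Q_\lambda(s)\ge S_\lambda:=\sum_jZ_\lambda^{(j)}$.

Including the randomness of the $\theta_j$, the summands are independent and lie in $[0,k^3]$. Hence $\mathbb ES_\lambda\ge ck^3$ and $\mathbb ES_\lambda^2\le(\mathbb ES_\lambda)^2+k^3\mathbb ES_\lambda$. The Paley–Zygmund inequality gives $\mathbb P(S_\lambda\ge c_1k^3)\ge c_1$ for an absolute $c_1>0$.

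We can therefore fix the $\theta_j$ so that the random set $A=\{\lambda:S_\lambda\ge c_1k^3\}$ has expected measure at least $c_1\Lambda$. With $s=\min\{c_1\Lambda/(2n),1/k\}$, inequality (9) gives
$$\mathcal E\ge\tfrac14s^2c_1k^3\,(\mathbb E|A|-ns)\ge c\,k^3s^2\Lambda.$$

*Part 2.* Take $k=d$. By the law of large numbers and Fubini's theorem, there are $\theta_1,\dots,\theta_m$ such that $\frac1m\sum_i\mathbb E_{P_{\theta_i}}Z_\lambda\ge cd^2$ on a set of $\lambda$ of measure at least $3\Lambda/4$. Let $P'$ be the uniform mixture of these laws, with the $i$-th translated by $iDe_1$.

Fix $\lambda$, the atom drawn, and the noise, and let $D\to\infty$. The posterior mass of the other components decays exponentially in $D^2$, while their distances grow linearly in $D$. So $(M_\lambda,\kappa_\lambda)$ converges to its value for the component drawn. Since $Z_\lambda$ is a bounded continuous function of this pair, $\mathbb E_{P'}Z_\lambda$ converges to the average above.

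For large $D$, it follows that $\mathbb E_{P'}Z_\lambda\ge cd^2/2$ on a deterministic set of measure at least $\Lambda/2$. For a fixed schedule, $r_\lambda$ is also deterministic. Apply (9) with $s=\min\{\Lambda/(4n),1/d\}$. □

Theorem 1 remains useful slightly below $n=d$. The next result shows that no schedule can go much further.

**Theorem 3** (Minimum number of steps; proof in Appendix A.3)**.** *For all $d\ge d_0$ and all endpoints, there is a finitely supported $P$ such that every feedback schedule with $n\le cd/\log d$ has $\mathcal E(P,\sigma)\ge c$.*

**Corollary 2** (Step complexity)**.** *Fix $\Lambda$, and let $d\ge d_0$ and $0<\varepsilon\le c$. Let $n_{\rm fix}$ and $n_{\rm fb}$ be the least $n$ for which every $P$ admits a fixed, respectively feedback, schedule with $\mathcal E\le\varepsilon$. With constants depending only on $\Lambda$,*
$$n_{\rm fix}\asymp\frac d{\sqrt\varepsilon},\qquad\frac{d^{3/4}}{\sqrt\varepsilon}+\frac d{\log d}\ \lesssim\ n_{\rm fb}\ \lesssim\ \frac{d^{3/4}}{\sqrt\varepsilon}+\frac d{\log(2+\varepsilon\sqrt d)}.$$

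*Proof.* Corollary 1 and Theorems 2 and 3 give everything except the last inequality. For that one, let $n$ be at least $A$ times its right side, and put $x=\varepsilon\sqrt d$. If $x\le1$, Theorem 1 gives $\mathcal E\lesssim\varepsilon/A^2$. If $x>1$, it gives
$$\mathcal E\lesssim A^{-2}d^{-1/2}(2+x)^{C\Lambda/A}\log^2(2+x).$$
In both cases $\mathcal E\le\varepsilon$ once $A$ is large in terms of $\Lambda$. □

The bounds on $n_{\rm fb}$ match when $\varepsilon\le d^{-1/2}$, and also when $\varepsilon\ge d^{-1/2+\eta}$ for any fixed $\eta>0$. Between these ranges they differ by at most a factor of order $\log d$.

## 6 CONCLUSION

For $n\ge d\Lambda$ and large $d$, the optimal worst-case bulk error of Gaussian reverse kernels has order $d^{3/2}\Lambda^3/n^2$. Linear log-SNR spacing is minimax optimal, up to constants, among fixed schedules. Subdividing it according to the posterior covariance gains a further factor $\sqrt d$, and no schedule gains more.

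Like (1), these results concern exact kernels and set learning error aside. The upper bounds pass to the generated law through (2). The lower bounds concern the pathwise error, and the error of the output marginal may be smaller.

## REFERENCES

M. S. Akhtar, A. El Gadarri, V. F. Farias, and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

Anonymous. Optimizing noise schedules in denoising diffusion probabilistic models. Submission to ICLR 2027, 2026.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

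T. M. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

N. Hofmann, T. Müller-Gronbach, and K. Ritter. Step size control for the uniform approximation of systems of stochastic differential equations with additive noise. *Ann. Appl. Probab.*, 2000.

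N. Jain and Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754, 2026.

Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. *FOCS*, 2017.

Y. Liang, P. Ju, Y. Liang, and N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. *ICLR*, 2025.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

R. San-Roman, E. Nachmani, and L. Wolf. Noise estimation for generative diffusion models. arXiv:2104.02600, 2021.

Wang and Zhang. Preprint, December 2026. Cited as described by Chen et al. (2026b) and Gao & Jiao (2026).

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

L. Yuan, R. Wang, T. Zhao, D. Fu, M. Lei, B. Zhu, and C. Zhang. Few-step diffusion sampling through instance-aware discretizations. arXiv:2603.17671, 2026.

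## A PROOFS OF RESULTS FROM THE MAIN TEXT

### A.1 Proofs of Lemma 1 and Remark 1

**Part 1.** The vector $G:=e^{\lambda/2}(X-e^{-\lambda}Y_\lambda)$ is standard Gaussian, and $\xi_\lambda=G-\mathbb E[G\mid\mathcal F_\lambda]$. Using $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$, then Cauchy–Schwarz and Jensen,
$$\mathbb Ee^{\|\xi_\lambda\|^2/16}\le\mathbb Ee^{\|G\|^2/4}=2^{d/2}.$$
The same representation gives $\mathbb E\operatorname{tr}M_\lambda\le d$.

**Part 2.** Let $\xi'$ be a conditionally independent copy of $\xi_\lambda$, and put $z=\langle\xi_\lambda,\xi'\rangle$. Then $\|M_\lambda\|^2=\mathbb E[z^2\mid\mathcal F_\lambda]$ and $\|\kappa_\lambda\|^2=\mathbb E[z^3\mid\mathcal F_\lambda]$. So the inequality holds with $R_\lambda=\mathbb E[z^3\mathbf 1\{z>32d\}\mid\mathcal F_\lambda]$. Part 1 and Cauchy–Schwarz give $\mathbb Ee^{z/16}\le e^d$, and $z^3\mathbf 1\{z>32d\}\le Ce^{z/16-d}$. Hence $\mathbb ER_\lambda\le C$.

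**Part 3.** Let $\zeta:=\sup_\lambda\operatorname{tr}M_\lambda+\int\operatorname{tr}M_\lambda\,d\lambda$. For $\lambda\in[t,t+1]$ we have $\operatorname{tr}M_\lambda\le e\,\mathbb E[\|\xi_t\|^2\mid\mathcal F_\lambda]$. Doob's inequality on $\lceil\Lambda\rceil$ unit intervals gives $\|\zeta\|_{L^3}\le Cd\Lambda$.

Put $V_\lambda=\int_{\lambda_-}^\lambda\|M\|^2$. Taking the trace in (3) shows that $\mathbb E[V-V_\lambda\mid\mathcal F_\lambda]\le\mathbb E[\zeta\mid\mathcal F_\lambda]$. As in the classical Garsia–Neveu argument,
$$\mathbb EV^3=6\,\mathbb E\int(V-V_\lambda)V_\lambda\,dV_\lambda\le6\,\mathbb E\int\zeta V_\lambda\,dV_\lambda=3\,\mathbb E[\zeta V^2].$$
Since $V\in L^3$, Hölder's inequality gives $\|V\|_{L^3}\le3\|\zeta\|_{L^3}$.

**Part 4.** Parts 2 and 3 bound $\int\mathbb E\|\kappa\|^2$. By (4),
$$2\int\mathbb E\operatorname{tr}M^3\le\mathbb E\|M_{\lambda_-}\|^2+\int\mathbb E\|\kappa\|^2+2\,\mathbb EV\le Cd^2\Lambda.\qquad\square$$

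**Remark 1.** The proof of Theorem 1 uses $d$ only through Part 1, and changing the number 16 there affects only absolute constants. Let $\bar X$ be the center of a ball containing $X$, and let $\hat X$ be the center nearest to $e^{-\lambda}Y_\lambda$. Comparing the two squared distances gives $\|\hat X-\bar X\|\le2\varrho+2e^{-\lambda/2}G_*$. Here $G_*$ is the maximum of $|\langle G,u\rangle|$ over the unit vectors $u$ pointing from $\bar X$ to the other centers.

Thus $\eta:=e^{\lambda/2}(X-\hat X)$ satisfies $\|\eta\|^2\le5G_*^2+45e^\lambda\varrho^2$. Since $\xi_\lambda=\eta-\mathbb E[\eta\mid\mathcal F_\lambda]$, the argument of Part 1 gives
$$\mathbb Ee^{\|\xi_\lambda\|^2/64}\le\mathbb Ee^{\|\eta\|^2/16}\le\sqrt{8/3}\,Ne^{3e^\lambda\varrho^2}\le e^{d_\star}.\qquad\square$$

### A.2 Proof of Lemma 4

**The construction.** Take a maximal family of unit vectors $v_1,\dots,v_N\in\mathbb R^k$ with pairwise inner products at most $1/2$. The caps $\{v:\langle v,v_i\rangle>1/2\}$ cover the sphere and each has measure at most $e^{-k/8}$, so $N\ge e^{k/8}$. With independent uniform indices $i_0,\dots,i_L$, form the superposition code (Cover, 1972)
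$$X=\sum_{\ell=0}^L10^{-\ell}v_{i_\ell}.$$
Fix a level $\ell$ and put $u=e^\lambda100^{-\ell}$. Let $p_w$ be the posterior probability of the prefix $w=(w_0,\dots,w_\ell)$, and let $p_*=\max_wp_w$.

**An uncertain prefix forces a large covariance.** Suppose that $x$ has prefix $w$ and that $x'$ first differs from it at level $j\le\ell$. Then
$$\langle x-x',v_{w_j}\rangle\ge10^{-j}\big(\tfrac12-\tfrac29\big)\ge10^{-j}/4.\tag{10}$$
If $\pi_j$ is the posterior mass of such points $x'$, the variance in direction $v_{w_j}$ is at least $p_w\pi_j100^{-j}/16$. Since $\sum_{j\le\ell}\pi_j=1-p_w$,
$$p_w(1-p_w)\le17\,\|M_\lambda\|_{\rm op}/u.\tag{11}$$

**The prefix is decided in a bounded window.** For a small absolute constant $\alpha$, let $[a,b]$ be the range of $\lambda$ on which $\alpha k\le u\le k/\alpha$.

At $a$, the mutual information between $i_\ell$ and $Y_a$ given the earlier indices is at most $\frac12(10/9)^2\alpha k$. Fano's inequality gives $\mathbb Ep_*\le(\alpha k+\log2)/(k/8)\le9\alpha$ for large $k$.

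At $b$, two independent posterior draws satisfy $e^b\,\mathbb E\|X-X'\|^2\le2k$. By (10) and Markov's inequality, their prefixes differ with probability at most $32\alpha$. Thus $\mathbb Ep_*\ge\mathbb E\sum_wp_w^2\ge1-32\alpha$.

**The cost of deciding.** Define $\phi$ on $[0,1]$ by $\phi(0)=\phi'(0)=0$ and $\phi''(p)=(p-\frac12)_+(1-p)$. At most one prefix has mass above $1/2$, so $\sum_w\phi(p_w)=\phi(p_*)$. By convexity, the mean of this quantity increases across $[a,b]$ by at least $\phi(1-32\alpha)-9\alpha\phi(1)$. Fix $\alpha$ so that this is at least $\phi(1)/2$.

By (3) and Cauchy–Schwarz, $p_w$ is a martingale with quadratic variation rate at most $p_w(1-p_w)\|M\|_{\rm op}$. Itô's formula, the bound $\phi''(p)\le p(1-p)$, and (11) give
$$\phi(1)\le\int_a^b\mathbb E\big[p_*^2(1-p_*)^2\|M\|_{\rm op}\big]\le\Big(\frac{17}{\alpha k}\Big)^2\int_a^b\mathbb E\operatorname{tr}M^3.$$
By Lemma 1(3), applied on $[a-1,b]$, we have $\int_{a-1}^b\mathbb E\|M\|^2\le Ck$. In particular, some $a'\in[a-1,a]$ has $\mathbb E\|M_{a'}\|^2\le Ck$. Integrating (4) over $[a',b]$ now yields
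$$\int_{a-1}^b\mathbb E\|\kappa\|^2\ge ck^2-Ck.\tag{12}$$

**Truncation.** Let $\chi=\mu_\lambda(\|\xi_\lambda\|^6)$, so that $\|\kappa\|^2\le\chi$ and $\|M\|\le\chi^{1/3}$. On $\{\chi\le2(32k)^3\}$, inequality (5) gives $Z_\lambda\ge c\|\kappa\|^2$. On the complement, Jensen's inequality and Lemma 1(1) give
$$\mathbb E\big[\chi\,\mathbf 1\{\chi>2(32k)^3\}\big]\le2\,\mathbb E\big(\|\xi_\lambda\|^6-(32k)^3\big)_+\le C.$$
Hence $\mathbb EZ_\lambda\ge c\,\mathbb E\|\kappa_\lambda\|^2-C$. By (12), $\int_{a-1}^b\mathbb EZ_\lambda\,d\lambda\ge ck^2$ for large $k$.

**A random shift.** The windows $[a-1,b]$ of successive levels have constant length and are spaced $\log100$ apart. Rescaling $X$ translates all of them. So there is an absolute constant $H$ such that, after rescaling and taking $L$ large, each interval $[\lambda,\lambda+H]$ with $\lambda\in[\lambda_-,\lambda_+]$ contains a window.

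Let $P_\theta$ be the law of $e^{\theta/2}X$, with $\theta$ uniform on $[0,H]$. Then
$$\mathbb E_\theta\mathbb E_{P_\theta}Z_\lambda=\frac1H\int_\lambda^{\lambda+H}\mathbb EZ_s\,ds\ge ck^2.\qquad\square$$

### A.3 Proof of Theorem 3

We use SNR time $\gamma$, and "with high probability" means with probability $1-o(1)$ as $d\to\infty$. By rescaling the data, assume $e^{\lambda_-}=g:=10^{-7}$. Then $e^{\lambda_+}>2.7g$.

**The construction.** Let $\nu$ be uniform on $\{\pm1\}^d$, and let $\mathcal J$ be the set of integers in $[0.7gd,gd]$. For each $j\in\mathcal J$, draw $N_j=\lceil e^j\rceil$ independent codewords $x_{j,l}\sim\nu$. Given this codebook $\mathcal C$, let $P_{\mathcal C}$ put mass $w_j=1/(|\mathcal J|N_j)$ on each $x_{j,l}$. Write $X=x_{J,I}$ for the codeword drawn.

There are finitely many codebooks. Assign an arbitrary $n$-step schedule to each, and put $\gamma_i=e^{\sigma_i}$. It suffices to bound the average of $\mathcal E$ over $\mathcal C$ from below.

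Let $\mathbb P$ be the joint law just described. Let $\mathbb P_0$ be the law under which $\mathcal C$, $J$, and $(X,Y)$ have the same marginals but are independent. The triple $(J,X,Y)$ has the same law under both, and the schedule is the same function of $(\mathcal C,Y)$.

**The information density.** Define
$$\iota_\gamma(x):=\langle x,Y(\gamma)\rangle-\sum_{q=1}^d\log\cosh Y^q(\gamma).$$
Then $e^{\iota_\gamma(x)}$ is the likelihood ratio of the path up to time $\gamma$ under $X=x$ against $X\sim\nu$. By Itô's formula,
$$d\iota_\gamma(X)=\tfrac12\|X-\tanh Y\|^2d\gamma+\langle X-\tanh Y,dB\rangle.$$
With high probability, $\|Y\|\le\sqrt d/10$ on $[0,3g]$, and then the drift lies in $[0.405d,0.605d]$.

The martingale part has quadratic variation rate at most $4d$. For a fixed $s$, the exponential martingale inequality bounds its increments over all intervals $[s,t]$ by $0.005d(t-s)+800\log d$ in absolute value, except with probability $2d^{-2}$. A union bound over $s\in d^{-1}\mathbb Z\cap[0,3g]$ shows that, with high probability, for all $0\le s\le t\le3g$,
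$$0.4d(t-s)-C\log d\le\iota_t(X)-\iota_s(X)\le0.61d(t-s)+C\log d.\tag{13}$$

Let $L=4\log d$, and let $\tau_j(x)$ be the first time at which $\iota_\gamma(x)=j-L$. Put $\tau=\tau_J(X)$, and let $\tau'$ be the first time at which $\iota_\gamma(X)=J+L$. Set $\ell=C_1(\log d)/d$ with $C_1$ a large absolute constant. For large $d$, (13) implies:

- $1.1g\le\tau\le2.6g$ and $\tau'\le\tau+\ell/2$;
- a subinterval of $[0,3g]$ of length $\ell$ contains $\tau_j(X)$ for at most $C\log d$ values of $j$.

**The schedule misses $[\tau,\tau+\ell]$.** On the event (13), a grid point can lie in this window only if $\tau$ belongs to one of the disjoint intervals
$$A_i:=(\gamma_{i-1},\gamma_i]\cap[\gamma_i-\ell,3g].$$
Under $\mathbb P_0$, the index $J$ is independent of $(\mathcal C,X,Y)$. Therefore
$$\sum_i\mathbb P_0(\tau\in A_i)\le Cn(\log d)/d+o(1).\tag{14}$$

To transfer this to $\mathbb P$, define two random measures on $[0,3g]$:
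$$U(A):=\sum_{j,l}w_je^{j-L}\mathbf 1\{\tau_j(x_{j,l})\in A\},\qquad\bar U(A):=\sum_jN_jw_je^{j-L}\,\nu\{x:\tau_j(x)\in A\}.$$
For fixed $\mathcal C,j,x$, the event $\{\tau_j(x)\in A_i\}$ is determined by the path up to $\tau_j(x)$, because $\gamma_i$ is chosen at time $\gamma_{i-1}$. At $\tau_j(x)$ the likelihood ratio equals $e^{j-L}$. Changing measure at that time gives
$$\mathbb P(\tau\in A_i)=\mathbb E_0U(A_i),\qquad\mathbb P_0(\tau\in A_i)=\mathbb E_0\bar U(A_i),\qquad\mathbb E_0U([0,3g])\le1.$$

Under $\mathbb P_0$ and given $Y$, the measure $U$ is a sum of independent point masses of size at most $e^{-L}$, and its mean is $\bar U$. Symmetrize with random signs, order the points by time, and apply Doob's $L^2$ inequality to the signed partial sums. This gives
$$\mathbb E_0\sup_{A\text{ interval}}|U(A)-\bar U(A)|\le8\big(e^{-L}\,\mathbb E_0U([0,3g])\big)^{1/2}\le8d^{-2}.$$
So (14) holds under $\mathbb P$ with an extra term $8nd^{-2}$. If $n\le cd/\log d$ with $c$ small, then $[\tau,\tau+\ell]$ contains no grid point with $\mathbb P$-probability at least $0.9-o(1)$.

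**The codeword is identified in this window.** The posterior probability of the true index $(J,I)$ is
$$p_\gamma=w_Je^{\iota_\gamma(X)}/D_\gamma,\qquad D_\gamma:=\sum_{j,l}w_je^{\iota_\gamma(x_{j,l})}.$$
Here $D$ is the likelihood ratio process of $(\mathcal C,Y)$ under $\mathbb P$ against $\mathbb P_0$. Thus $1/D$ is a positive $\mathbb P$-martingale with mean one, and $\inf_\gamma D_\gamma\ge1/d$ with high probability. On that event, $p_\tau\le d^{-3}$.

The other codewords are independent of $(J,I,X,Y)$, and $\int e^{\iota_\gamma}d\nu=1$. Their contribution to $D_{\tau'}$ therefore has mean at most one and is at most $d$ with high probability. The true codeword contributes at least $d^3/2$, so $p_{\tau'}\ge1-2d^{-2}$. With high probability, the first time $\theta\ge\tau$ at which $p_\theta=3/4$ thus satisfies $\theta\le\tau+\ell/2$.

Condition on $(\mathcal C,J,I)$. As a function of $Y$, $\log p$ has gradient of norm at most $2\sqrt d$ and Laplacian in $[-d,0]$. Its drift and quadratic variation rate are therefore at most $4d$ in absolute value. By Doob's inequality, there is an absolute $c_2>0$ such that $p_\gamma\in[0.7,0.8]$ throughout $[\theta,\theta+c_2/d]$, with conditional probability at least $0.9$.

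**The cost.** There are at most $4e^{gd}$ codewords. By Hoeffding's inequality and a union bound, with high probability all their pairwise inner products are at most $10^{-3}d$ in absolute value.

On this event, for a posterior draw $x$, the variable $\langle x,X\rangle/d$ is within $10^{-3}$ of a Bernoulli$(p_\gamma)$ variable. If $p_\gamma\in[0.7,0.8]$, its third central moment has absolute value at least
$$p_\gamma(1-p_\gamma)(2p_\gamma-1)-0.006\ge0.07.$$
Hence $\|\kappa\|\ge0.07(\gamma d)^{3/2}$. Also $\|M\|\le\gamma d\le d$, so (5) gives $Q_{\log\gamma}(1/d)\ge cd^3$.

All the events above hold together with probability at least $1/2$ for large $d$. When they do, the interval $[\theta,\theta+c_2/d]$ lies inside the SNR range and has log-SNR length at least $c_2/d$. The next grid point lies beyond $\tau+\ell$, so $r_\lambda>1/d$ throughout this interval. Applying (9) with $s=1/d$,
$$\mathbb E_{\mathcal C}\,\mathcal E(P_{\mathcal C},\sigma)\ge\frac1{4d^2}\cdot cd^3\cdot\frac{c_2}d\cdot\frac12\ge c.\qquad\square$$
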